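# Joint Representation Training without Shared Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based multi-task reinforcement learning trains a shared representation by predicting next states, and consults the rewards only afterwards. We determine what this order of operations costs. In the multitask MatrixRL model, $P$ tasks have $d$ state-action features, $d'$ next-state features and a common representation of rank $r$. For every fixed $r\ge3$, with $n\ge d$ transitions per task, the minimax squared error of a Bellman backup is $\widetilde\Theta((1+d/P)/n)$ if training may use all the value functions. If each task sees all the transitions but only its own value function, we show that it is

$$\widetilde\Theta\Big(\tfrac1n\min\Big\{d,\ 1+\tfrac dP+\big(\tfrac{d\,d'^2}{P}\big)^{1/3}\Big\}\Big).$$

Once $d'\ge d\sqrt P$, no method that ignores the other tasks' rewards improves on the worst-case rate of learning each task alone. On the other hand, enough tasks remove the polynomial dependence on $d'$, which joint least squares provably retains. The upper bound needs no norm, feature regularity or task diversity assumption.

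## 1 Introduction

An agent that faces many related tasks can learn what they have in common in two ways. It can fit a representation to the value functions it cares about. It can also fit the dynamics, and let each task bring its own reward later. The second way is attractive because rewards are often private, or not yet specified when the data are collected.

With fixed linear features the two ways agree: backing up a value function through the least squares model is the same as regressing on that value function [19]. The known guarantees separate when the representation must be learned. The value-based analysis of Hu et al. [14] pays for about $r$ parameters per task. The model-based analysis of Pacchiano, Nachum, Tripuraneni and Bartlett [18] pays for $rd'$. Those authors attribute the extra factor to their use of a model, and suggest looking for an analysis that covers both approaches.

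Their training objective contains no rewards. This leads us to ask: **if the tasks already pool their transitions, do they also need to pool their rewards?** The rewards are known functions, so one might expect them to be irrelevant to estimation.

We show that they matter, and we find by how much. A task's value function indicates which of the $d'$ next-state directions deserves attention. Without it, the task informs the others only through coincidences among its observed next states. Section 4 gives an estimator that aggregates this weak evidence, and Section 5 proves it optimal at every fixed rank $r\ge 3$. For example, when $d=d'=P$, the cost per task is about $1$ with shared rewards and $d^{2/3}$ without them. Separate learning and the previous model-based bounds both give $d$.

## 2 Related Work

Our model is that of [18], which builds on MatrixRL [23]. The confidence radius in [18, Lemma 4.2] corresponds to a cost of $rd'+rd/P$ per task, times feature regularity constants. Multi-task maximum likelihood [1, 7] allows nonlinear representations. It pays in every task for the metric entropy of the next-state factor, which is again $rd'$. Model-free representation learning [17] instead requires a reward class and pays for its complexity. For non-adaptive data we replace the term $rd'$ by $r+r(dd'^2/P)^{1/3}$. Value-aware model learning [11] argues that models should be trained with values in mind, and our lower bound shows that this can be necessary.

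The exponent $2/3$ comes from distribution testing. Batu et al. [3] introduced the heavy/light decomposition for closeness testing, and Valiant [22] proved the matching lower bound. Diakonikolas and Kane [9] introduced flattening by a pilot sample, along with lower bounds by mutual information. Diakonikolas et al. [8] showed that testing closeness on $k$ symbols, at constant distance and error probability $\delta$, takes $\Theta(k^{2/3}\log^{1/3}(1/\delta)+\log(1/\delta))$ samples. We borrow from all of these.

Their tests do not apply directly here. Our next states lie in an arbitrary linear family, state-action pairs need not repeat, and an individual task may have too few samples to test anything.

In scalar multi-task regression, sharp subspace rates are known under conditions on the design and the task spectrum [6]. That work also observes that anisotropic noise biases spectral estimators, which is the mechanism behind our Proposition 3.2.

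## 3 Preliminaries

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and $x$ denotes a state-action pair. Task $p\in[P]$ has the transition kernel

$$\mathbb P^{(p)}(s'\mid x)=\phi(x)^\top B_\star A^{(p)}_\star\psi(s').$$

The features $\phi(x)\in\mathbb R^d$ and $\psi(s')\in\mathbb R^{d'}$ and the rank $r$ are known. The matrices $B_\star\in\mathbb R^{d\times r}$ and $A_\star^{(p)}\in\mathbb R^{r\times d'}$ are unknown. The matrix $\Psi$ has rows $\psi(s)^\top$, and without loss of generality has rank $d'$. We assume only that the $\mathbb P^{(p)}$ are probability kernels.

Task $p$ holds $n$ independent transitions $(x_{p,i},s'_{p,i})$, with $x_{p,i}$ drawn from an unknown distribution $\nu^{(p)}$. The tasks' samples are independent. Each task also has a value function $V^{(p)}:\mathcal S\to[0,1]$, fixed before the data are drawn. It must estimate the backup $\mathbb P^{(p)}V^{(p)}(x)=\mathbb E[V^{(p)}(s')\mid x]$. The *cost per task* of estimates $\widehat g^{(p)}$ is

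$$\mathcal C=\frac nP\sum_{p}\mathbb E\,\big\|\widehat g^{(p)}-\mathbb P^{(p)}V^{(p)}\big\|^2_{L^2(\nu^{(p)})}.$$

A learner is **reward-aware** if $\widehat g^{(p)}$ may depend on all transitions and all value functions. It is **reward-blind** if $\widehat g^{(p)}$ depends only on all transitions and $V^{(p)}$. Any method that fits models or features to the transitions, and then treats each task separately, is reward-blind. We write $\mathcal C_{\rm aware}$ and $\mathcal C_{\rm blind}$ for the minimax costs over all instances with the given $d,d',r,P,n$.

Throughout, $c$ and $C$ are absolute constants, $\iota=\log(3nd'P)$, and $\eta=(3nd'P)^{-3}$. The notation $\widetilde O$ hides powers of $\iota$, and $\operatorname{clip}$ is projection onto $[0,1]$.

The regression target in [18] is $(\Psi^\top\Psi)^{-1}\psi(s')$, and controlling it requires feature regularity. A different target avoids that assumption.

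**Lemma 3.1.** *After an invertible linear change of $\psi$, the vectors $y(s)=\psi(s)/\|\psi(s)\|$, with $0/0=0$, satisfy for all $V:\mathcal S\to[-1,1]$*

$$\mathbb P^{(p)}V(x)=\big\langle\mathbb E[y(s')\mid x],\Psi^\top V\big\rangle,\qquad\|\Psi^\top V\|\le\sqrt{d'}.$$

*Proof.* Lewis' theorem for subspaces of $\ell_1$ [16] provides a basis in which $\sum_s\|\psi(s)\|\,y(s)y(s)^\top=I$. Then $\mathbb E[y(s')\mid x]=(B_\star A_\star^{(p)})^\top\phi(x)$, which gives the identity. Taking traces gives $\sum_s\|\psi(s)\|=d'$. For a unit vector $u$, Cauchy–Schwarz now gives $\sum_s|\langle u,\psi(s)\rangle|\le\sqrt{d'}$. ∎

We use this basis from Section 4 on and write $Y_{p,i}=y(s'_{p,i})$. The next result shows that a better analysis of the existing estimator would not be enough.

**Proposition 3.2.** *Let $d=4$ and $r=3$, and let $n=d'-1\ge12$ be a multiple of $4$. There is an instance with a fixed design on which the joint least squares estimator of [18, Equation 6], with any ridge parameter, has $\liminf_{P\to\infty}\mathcal C\ge(d'-1)/32$. Separate least squares has $\mathcal C\le1$ on the same instance.*

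The proof is in Appendix A.

## 4 Reward-Blind Joint Training

Define

$$\rho=r\Big(1+\frac dP+\Big(\frac{dd'^2}{P}\Big)^{1/3}\Big).$$

Since $(dd'^2/P)^{1/3}\le d/P+d'$, this never exceeds the cost in [18] by more than a constant factor.

**Theorem 4.1 (Informal).** *The transitions alone yield a rank-$r$ representation that serves every value function at cost $\widetilde O(\rho)$ per task.*

The estimator is a tournament in the style of Le Cam and Birgé [4]. A candidate representation survives if no rival exposes a part of the dynamics that it misses. The tests never estimate the matrices $A_\star^{(p)}$.

We condition on the design $\{x_{p,i}\}$ and put

$$m=\big\lceil16\iota+d/P+(dd'^2/P)^{1/3}\big\rceil.$$

We assume $r,m\le n$, since our bounds are otherwise trivial. Let $U_p(B)\subseteq\mathbb R^n$ be the space of vectors $(\phi(x_{p,i})^\top Bw)_{i\le n}$, and let $\Pi_p(B)$ be its orthogonal projector. The lemmas of this section are proved in Appendix B.

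**Lemma 4.2 (Candidates).** *There is a set $\mathcal B$ of $d\times r$ matrices, depending only on the design, with $\log|\mathcal B|\le Cdr\iota$ and the following property. Whatever $B_\star$ is, some $B_\circ\in\mathcal B$ satisfies $\|\Pi_p(B_\circ)-\Pi_p(B_\star)\|\le\eta$ for all $p$.*

We next find the noisy next-state directions. A *barycentric spanner* [2] of a finite family in $\mathbb R^r$ is a subfamily of at most $r$ vectors that expresses every member with coefficients in $[-1,1]$. A basis of maximal volume is one. Remove $m$ successive spanners from the family $(B^\top\phi(x_{p,i}))_i$, and call the removed indices the *pilot* $J_p(B)$.

**Lemma 4.3 (Pilot).** *With probability at least $1-1/n$, the following holds for all $p$ and all $i\notin J_p(B_\circ)$. Every unit vector $u$ orthogonal to $\{Y_{p,j}:j\in J_p(B_\circ)\}$ satisfies*

$$u^\top\mathbb E[Y_{p,i}Y_{p,i}^\top]u\le3\iota/m.$$

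Projecting away at most $rm$ observed directions therefore flattens the noise at every remaining design point. The event concerns $B_\circ$ alone, so it needs no union bound over candidates.

To compare a candidate with a rival, we build two independent and almost unbiased estimates of what the candidate misses. Below, $\|\cdot\|_{\mathcal I}$ is the Euclidean norm on the coordinates in $\mathcal I$.

**Lemma 4.4 (Residuals).** *Let $U,U'\subseteq\mathbb R^n$ be subspaces of dimension at most $r$, and let $|J|\le2rm$. There are a set $\mathcal I=\mathcal I_1\sqcup\mathcal I_2\subseteq[n]\setminus J$ with $n-|\mathcal I|\le Crm\iota$, a linear map $\Lambda:\mathbb R^n\to\mathbb R^{2r}$, and vectors $z_i\in\mathbb R^{2r}$ such that, for all $f\in\mathbb R^n$ and $g\in\{1,2\}$:*

*(a) $\|\Lambda\|\le2$, $\Lambda U=0$, and $\min_{u\in U}\|f-u\|_{\mathcal I}\le\|\Lambda f\|+\operatorname{dist}(f,U+U')$;*

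*(b) $\|z_i\|^2\le16/m$ and $\sum_{i\in\mathcal I_g}z_iz_i^\top\preceq4I$;*

*(c) $\|\sum_{i\in\mathcal I_g}z_if_i-\Lambda f\|\le4\eta\|f\|+2\operatorname{dist}(f,U+U')$.*

The last ingredient detects a mean that is too small to estimate, with enough confidence for a union bound over $\mathcal B$.

**Lemma 4.5 (Mean test).** *Let $\zeta_i\in\mathbb R^D$, $i\in\mathcal I_1\sqcup\mathcal I_2$, be independent and finitely supported, with $\|\zeta_i\|\le1$. Suppose that for $g=1,2$,*

$$\sum_{\mathcal I_g}\mathbb E\zeta_i\zeta_i^\top\preceq I,\qquad\sum_{\mathcal I_g}\mathbb E\|\zeta_i\|^2\le M,\qquad\Big\|\sum_{\mathcal I_g}\mathbb E\zeta_i-\theta\Big\|\le1.$$

*For each $L\ge1$ there is a test, not depending on the distributions, that with probability at least $1-Ce^{-L}$ accepts if $\|\theta\|\le1$ and rejects if $\|\theta\|^2\ge C(\sqrt{ML}+L\log^2(3D))$.*

**Algorithm 1.**

1. Construct $\mathcal B$. Set $L=\log(3n|\mathcal B|)$, $\sigma^2=m/(16\iota)$ and $\Delta=C(rmP\iota+L)$, with $C$ sufficiently large.
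2. For each ordered pair $(B,B')\in\mathcal B^2$ and each task $p$:
   - Put $J=J_p(B)\cup J_p(B')$. Let $Q_p$ project onto the orthogonal complement of $\{Y_{p,j}:j\in J\}$.
   - Apply Lemma 4.4 to $U_p(B)$, $U_p(B')$ and $J$, obtaining $\mathcal I_{p,g}$, $\Lambda_p$ and $z_{p,i}$.
   - Choose a smallest set $\mathcal V_p\subseteq[0,1]^{\mathcal S}$ such that every $V\in[0,1]^{\mathcal S}$ has some $V'\in\mathcal V_p$ with $\|(I-Q_p)\Psi^\top(V-V')\|\le n^{-1/2}$.
3. Say that $B$ *survives* $B'$ if both of the following tests accept.
   - *Value test.* With $S_p(V)=\sum_{i\in\mathcal I_{p,1}}z_{p,i}V(s'_{p,i})$, accept if $\sum_p\max_{V\in\mathcal V_p}\|S_p(V)\|^2\le4\Delta$.
   - *Collision test.* Place $\zeta_{p,i}=\sigma z_{p,i}\otimes Q_pY_{p,i}$ in the $p$-th block of $\mathbb R^{2rd'P}$. Apply Lemma 4.5 once to all these vectors, with group $g$ consisting of the indices $i\in\mathcal I_{p,g}$ of all tasks.
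4. Output any $\widehat B\in\mathcal B$ that survives every $B'$. If there is none, output an arbitrary candidate.

The value test handles the few noisy directions by enumeration, and the collision test handles all the others together. For one-hot $\psi$, inner products between the $\zeta_{p,i}$ record repeated next states, which explains the name.

**Theorem 4.6.** *For every fixed design,*

$$\mathbb E\sum_p\ \sup_{V:\mathcal S\to[0,1]}\ \inf_{w}\sum_{i\le n}\Big(\operatorname{clip}(\phi(x_{p,i})^\top\widehat Bw)-\mathbb P^{(p)}V(x_{p,i})\Big)^2\le C\iota^5P\rho.\tag{1}$$

*For random designs,*

$$\mathbb E\,\frac1P\sum_p\ \sup_{V:\mathcal S\to[0,1]}\ \inf_w\big\|\operatorname{clip}(\phi^\top\widehat Bw)-\mathbb P^{(p)}V\big\|^2_{L^2(\nu^{(p)})}\le\frac{C\iota^5\rho}n.\tag{2}$$

*Moreover, $\mathcal C_{\rm blind}=\widetilde O(\min\{d,\rho\})$ and $\mathcal C_{\rm aware}=\widetilde O(\min\{d,r+rd/P\})$.*

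Because (2) is uniform in $V$, each task can plan with $\widehat B$ frozen.

**Corollary 4.7.** *Consider horizon $H$ and rewards $R^{(p)}\in[0,1]$. Suppose that in task $p$ the state-action distribution of every policy, at every stage, is at most $\kappa\nu^{(p)}$. From $Hn$ transitions per task, each task can compute a policy without the other tasks' rewards, with expected average suboptimality $\widetilde O\big(H^2\sqrt{\kappa\min\{d,\rho\}/n}\big)$.*

**Limitations.** Algorithm 1 takes exponential time. Its analysis requires non-adaptive designs, whereas the confidence sets of [18] allow adaptive ones. Our results concern estimation and policy learning, and we make no claim about regret.

## 5 The Cost of Not Sharing Rewards

**Theorem 5.1.** *Let $3\le r\le d$ and $d'\ge3$. Then*

$$\mathcal C_{\rm blind}\ge c\min\Big\{n,\ d,\ r+\frac{rd}P+\Big(\frac{rdd'^2}P\Big)^{1/3}\Big\},\qquad\mathcal C_{\rm aware}\ge c\min\Big\{n,\ d,\ r+\frac{rd}P\Big\}.$$

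*The hard instances have one-hot features.*

**The hard instances.** Let $D=\lfloor(d'-1)/2\rfloor$. There are start states $1,\dots,d-1$, outcome states $(j,\xi)\in[D]\times\{\pm1\}$, a sink $\bot$, and actions $0$ and $1$. For a start state $s$ we set $\phi(s,1)=e_s$. Every other pair has feature $e_d$. The map $\psi$ is one-hot on the outcomes and the sink, and zero on start states. If $d'$ is even, we add one unreachable state.

Fix an integer $k\le d-1$ and a real $\mu\in(0,n]$. A task is described by independent random parameters: uniform signs $b\in\{\pm1\}^k$ and $\omega\in\{\pm1\}^D$, and a vector $h\sim\operatorname{Dirichlet}(\mu/D,\dots,\mu/D)$. For $s\le k$,

$$\mathbb P\big((j,\xi)\mid s,1\big)=\frac12\cdot\frac{\mathbf 1\{\xi=b_s\omega_j\}}D+\frac12\cdot\frac{h_j}2.\tag{3}$$

All other pairs lead to $\bot$. Set $V(j,\xi)=\mathbf 1\{\xi=\omega_j\}$, $V(\bot)=1/2$, and $V=0$ elsewhere. Then $\mathbb PV(s,1)=1/2+b_s/4$. The design distribution spreads mass $\mu/n$ evenly over the pairs $(s,1)$ with $s\le k$, and puts the rest on a pair leading to $\bot$. Tasks may share $b$, but each draws its own $\omega$ and $h$.

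A learner that knows $\omega$ obtains a noisy reading of some $b_s$ from every outcome. Without $\omega$, it needs two outcomes with the same index $j$. The Dirichlet component hides these collisions among uninformative ones.

**Lemma 5.2.** *Let $\mathcal D$ be the transitions of one task. The mutual information satisfies $I(b;\mathcal D,\omega)\le\mu$. If $\mu\ge1$, then also $I(b;\mathcal D)\le C\mu^3/D^2$.*

Both results are proved in Appendix C. Together with Section 4 they answer our question.

**Corollary 5.3.** *Fix $r\ge3$, let $d\ge r$ and $d'\ge3$, and put*

$$n_\star=\min\big\{d,\ 1+d/P+(dd'^2/P)^{1/3}\big\}.$$

*(i) For $n\ge d$, $\ \mathcal C_{\rm blind}=\widetilde\Theta(n_\star)$ and $\mathcal C_{\rm aware}=\widetilde\Theta(1+d/P)$.*

*(ii) Fix also $H\ge2$, $|\mathcal A|\ge2$ and $\varepsilon\in(0,1/16)$. Let the tasks explore jointly and adaptively, with i.i.d. initial states and no rewards. Each task then receives its own reward and chooses a policy using all the transitions. The minimax number of episodes per task for expected average suboptimality $\varepsilon$ is $\widetilde\Theta(n_\star)$.*

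A polylogarithmic cost per task thus takes about $d$ tasks when rewards are shared, and about $dd'^2$ when they are not. If $d'\ge d\sqrt P$, then $n_\star=d$, which is the cost of learning alone.

## 6 Conclusion

Rewards are useful for joint representation training even though they are known functions. At fixed rank, withholding them adds $(dd'^2/P)^{1/3}$ to the cost per task, up to the cost of separate learning. No choice of next-state features is harder than the tabular one, up to logarithms. For growing rank our bounds on this term differ by a factor $r^{2/3}$, which we have not closed.

## Appendix A. Proofs from Section 3

**Proof of Proposition 3.2.** Take one-hot features for four state-action pairs and for the next states $0,\dots,n$. Each task samples each pair $k=n/4$ times, and $\nu$ is uniform. All tasks have the same $4\times d'$ transition matrix $F$:

- Row 1 puts mass $1/2$ on state $0$ and $1/n$ on each odd state.
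- Row 2 puts mass $1/2$ on state $0$ and $1/n$ on each positive even state.
- Rows 3 and 4 are uniform on $[n]$.

Let $\widehat F_p$ be the empirical transition matrices. For $B$ with orthonormal columns, the optimal coefficient matrix is $\frac k{k+\lambda}B^\top\widehat F_p$. Its Frobenius norm is at most $2$. The norm constraint in [18] has radius at least $\sqrt{d'/2}>2$, so it is inactive. Hence the fitted $B$ spans the top three eigenvectors of $P^{-1}\sum_p\widehat F_p\widehat F_p^\top$. This matrix converges almost surely to

$$\Gamma=FF^\top+k^{-1}\operatorname{diag}(1-\|F_x\|^2).$$

The vector $u=(1,-1,0,0)/\sqrt2$ is an eigenvector of $\Gamma$, with eigenvalue at most $\frac1{2n}+\frac3{4k}=\frac7{8k}$. A unit vector orthogonal to $u$ has the form $v=(a/\sqrt2,a/\sqrt2,v_3,v_4)$, and

$$v^\top\Gamma v\ge\frac{a^2}2+\frac{1-1/n}k(v_3^2+v_4^2)\ge\frac{11}{12k}.$$

So $u$ is the unique bottom eigenvector up to sign, and $u^\top B\to0$. Let $V$ be the indicator of the odd states. The limiting error of every task is at least $\frac14(u^\top FV)^2=\frac1{32}$. The separate estimate $\widehat F_pV$ has error at most $1/(4k)=1/n$. ∎

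## Appendix B. Proofs from Section 4

Facts D.1–D.5 are stated in Appendix D.

### B.1 Proof of Lemma 4.2

Let $Z_p(B)$ have rows $\phi(x_{p,i})^\top B$, and put $T_p(B)=Z_p(I+Z_p^\top Z_p)^{-1}Z_p^\top$. Each entry of $T_p(B)$ lies in $[-1,1]$. It is a ratio of polynomials in $B$ of degree at most $2r$, with positive denominator.

Compare all $Pn^2$ entries with a grid of mesh $\eta/n$. By Fact D.1, the tuples $(T_p(B))_p$ lie in at most $e^{Cdr\iota}$ closed cubes of side $\eta/n$. Since $T_p(tB)\to\Pi_p(B)$ as $t\to\infty$, these cubes also contain every tuple $(\Pi_p(B))_p$. Choose one $B$ for each cube that contains such a tuple. Entrywise distance $\eta/n$ implies operator distance at most $\eta$. ∎

### B.2 Proof of Lemma 4.3

Fix $p$, and write $N_i=\mathbb E[Y_{p,i}Y_{p,i}^\top]$ and $J=J_p(B_\circ)$. For any unit vector $u$, put $f_i=u^\top N_iu\in[0,1]$. The vector $f$ is the backup of $\langle u,y(\cdot)\rangle^2$, so it lies in $U_p(B_\star)$. It is therefore within $\eta\sqrt n$, in every coordinate, of a linear function of $B_\circ^\top\phi(x_{p,i})$.

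Since $f\ge0$, each of the $m$ spanners $J'$ gives

$$f_i\le\sum_{j\in J'}f_j+(r+1)\eta\sqrt n\qquad(i\notin J).$$

The last term is at most $1/m$. Averaging over the spanners yields $f_i\le(1+\sum_{j\in J}f_j)/m$.

By Fact D.2(i), with probability at least $1-1/(nP)$,

$$\sum_{j\in J}N_j\preceq2\sum_{j\in J}Y_{p,j}Y_{p,j}^\top+2\iota I.$$

If $u$ is orthogonal to the pilot responses, this gives $\sum_{j\in J}f_j\le2\iota$. A union bound over $p$ finishes the proof. ∎

### B.3 Proof of Lemma 4.4

Let the columns of $W\in\mathbb R^{n\times k}$, $k\le2r$, be an orthonormal basis of $U+U'$, and let $w_i$ be its rows. We work in $\mathbb R^k$ and pad with zeros. Start with $\mathcal I=[n]\setminus J$ and maintain

$$G=\eta^2I+\sum_{i\in\mathcal I}w_iw_i^\top.$$

While some $i\in\mathcal I$ has $w_i^\top G^{-1}w_i>1/m$, delete it. Each deletion multiplies $\det G$ by less than $1-1/m$, and $\eta^{2k}\le\det G\le2^k$ throughout. So there are at most $Crm\iota$ deletions.

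At the end, the vectors $a_i=G^{-1/2}w_i$ satisfy $\|a_i\|^2\le1/m$ and $\eta^2G^{-1}+\sum_{\mathcal I}a_ia_i^\top=I$. By Fact D.2(iii) and $m\ge16\iota$, some choice of signs gives $\|\sum_{\mathcal I}\pm a_ia_i^\top\|\le1/2$. Split $\mathcal I$ by these signs. Then

$$K_g:=\eta^2G^{-1}+\sum_{i\in\mathcal I_g}a_ia_i^\top\succeq I/4.$$

Let $\Pi$ project onto $(G^{1/2}W^\top U)^\perp$. Define $\Lambda=\Pi G^{1/2}W^\top$, and $z_i=\Pi K_g^{-1}a_i$ for $i\in\mathcal I_g$. The first two claims of (a) are immediate, and (b) follows from $K_g^{-1}\preceq4I$.

Suppose $f=W\beta$. For $u\in U$ we have $\|f-u\|_{\mathcal I}\le\|G^{1/2}W^\top(f-u)\|$, and the minimum of the right side over $u$ is $\|\Lambda f\|$. Also

$$\sum_{i\in\mathcal I_g}z_if_i=\Pi K_g^{-1}(K_g-\eta^2G^{-1})G^{1/2}\beta=\Lambda f-\eta^2\Pi K_g^{-1}G^{-1/2}\beta.$$

The last term has norm at most $4\eta\|f\|$.

For general $f$, the component orthogonal to $U+U'$ is annihilated by $\Lambda$. It adds at most its norm in (a), and by (b) at most twice its norm in (c). ∎

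### B.4 Proof of Lemma 4.5

The first group proposes a direction and the second evaluates it. The spectral trimming is adapted from robust mean estimation [10].

Let $\ell=\log(3D)$, and let $\chi$ be projection onto $[-L^{-1/2},L^{-1/2}]$, so that $|t-\chi(t)|\le\sqrt L\,t^2$. For a unit vector $v$, put

$$X_g(v)=\sum_{i\in\mathcal I_g}\chi(\langle v,\zeta_i\rangle).$$

Its mean is within $1+\sqrt L$ of $\langle v,\theta\rangle$, and its variance is at most $1$. By Bernstein's inequality, for each fixed $v$, with probability at least $1-2e^{-L}$,

$$|X_g(v)-\langle v,\theta\rangle|\le5\sqrt L.\tag{4}$$

Symmetrization and contraction give $\mathbb E\sup_v(X_1(v)-\mathbb EX_1(v))\le2\sqrt M$. By Fact D.4, with probability at least $1-e^{-L}$,

$$\sup_vX_1(v)\le\|\theta\|+C(\sqrt M+\sqrt L).\tag{5}$$

*Trimming.* Call $A\subseteq\mathcal I_1$ *admissible* if $|A|\le16L$ and $\sum_{\mathcal I_1\setminus A}\zeta_i\zeta_i^\top\preceq8\ell I$. We claim that an admissible set exists with probability at least $1-2e^{-L}$.

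By Fact D.2(ii) and Markov's inequality, the event $\mathcal G=\{\sum_{\mathcal I_1}\zeta_i\zeta_i^\top\preceq4\ell I\}$ has probability at least $1/2$. By Fact D.3, with the claimed probability there is a distribution on points $\zeta'\in\mathcal G$ for which the numbers $\alpha_i=\Pr(\zeta_i'\ne\zeta_i)$ satisfy $\sum_i\alpha_i^2\le4L$. Then

$$\sum_i(1-\alpha_i)\zeta_i\zeta_i^\top\preceq\mathbb E_{\zeta'}\sum_i\zeta_i'\zeta_i'^\top\preceq4\ell I,$$

so $\{i:\alpha_i>1/2\}$ is admissible.

*The test.* Choose an admissible $A$ using the first group only, and let $w=\sum_{\mathcal I_1\setminus A}\zeta_i$. Reject if $X_2(w/\|w\|)>6\sqrt L$. Accept otherwise, including when $A$ does not exist or $w=0$.

If $\|\theta\|\le1$, the test accepts by (4), applied conditionally on the first group.

For the alternative, admissibility gives, for every unit vector $v$,

$$|\langle v,w\rangle-X_1(v)|\le|A|/\sqrt L+8\ell\sqrt L\le24\ell\sqrt L.$$

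Combine this with (4) at $v=\theta/\|\theta\|$ and with (5). When $\|\theta\|$ exceeds a large multiple of $\ell\sqrt L$, we obtain

$$\langle\theta,w\rangle\ge\|\theta\|^2/2,\qquad\|w\|\le2\|\theta\|+C\sqrt M.$$

Under the stated separation, $\langle\theta,w\rangle/\|w\|>11\sqrt L$. By (4) for the second group, the test rejects. ∎

### B.5 Proof of Theorem 4.6

Let $F_p\in\mathbb R^{n\times d'}$ have rows $\mathbb EY_{p,i}^\top$. By Lemma 3.1, $f_{p,V}=F_p\Psi^\top V$ is the vector of backups of $V$ on the design. The columns of $F_p$ lie in $U_p(B_\star)$, and both $\|F_p\|_F$ and $\|f_{p,V}\|$ are at most $\sqrt n$.

Consider a pair $(B,B')$ in which at least one member is $B_\circ$. Condition on its pilot responses, and suppose the event of Lemma 4.3 holds. That event is determined by these responses, so the remaining transitions keep their laws and their independence.

Every $f\in U_p(B_\star)$ is within $\eta\|f\|$ of $U_p(B_\circ)$. Lemma 4.4 therefore gives

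$$\Big\|\sum_{i\in\mathcal I_{p,g}}z_{p,i}f_i-\Lambda_pf\Big\|\le6\eta\|f\|,\qquad\text{and}\qquad\|\Lambda_pf\|\le2\eta\|f\|\ \text{ if }B=B_\circ.\tag{6}$$

*The value test.* The vectors $(I-Q_p)\Psi^\top V$ lie in a ball of radius $\sqrt{d'}$ and dimension at most $2rm$. Hence $\log|\mathcal V_p|\le2rm\iota$.

Fix one $V_p\in\mathcal V_p$ for each task. By Hoeffding's lemma and Lemma 4.4(b), the centered vector $(S_p(V_p)-\mathbb ES_p(V_p))_p\in\mathbb R^{2rP}$ is $1$-subgaussian in every direction. Take a union bound over these choices and over a $1/2$-net of the sphere, and use (6). With probability at least $1-e^{-L}$,

$$\sum_p\max_{V\in\mathcal V_p}\|S_p(V)-\Lambda_pf_{p,V}\|^2\le\Delta.$$

On this event the test accepts if $B=B_\circ$. Whenever it accepts,

$$\sum_p\max_{V\in\mathcal V_p}\|\Lambda_pf_{p,V}\|^2\le9\Delta.\tag{7}$$

*The collision test.* By Lemma 4.4(b), $\|\zeta_{p,i}\|^2\le16\sigma^2/m\le1$. The sum of the second moments in either group is block diagonal. By Lemma 4.3, its $p$-th block satisfies

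$$\sigma^2\sum_{i\in\mathcal I_{p,g}}z_{p,i}z_{p,i}^\top\otimes Q_p\mathbb E[Y_{p,i}Y_{p,i}^\top]Q_p\preceq\sigma^2\cdot4\cdot\frac{3\iota}m\,I\preceq I.$$

The total trace is at most $8rP\sigma^2\le M:=rmP$. By (6), the sum of the means in either group is within $1$ of $\theta=(\sigma\Lambda_pF_pQ_p)_p$, and $\|\theta\|\le1$ if $B=B_\circ$.

Lemma 4.5 now applies. Outside an event of probability $Ce^{-L}$, the test accepts if $B=B_\circ$, and acceptance implies

$$d'\sum_p\|\Lambda_pF_pQ_p\|_F^2\le\frac{C\iota d'}m\big(\sqrt{rmPL}+\iota^2L\big)\le C\iota^4rd'\sqrt{\frac{dP}m}\le C\iota^4rmP.\tag{8}$$

Here we used $L\le Cdr\iota$, $d\le mP$ and $m^3\ge dd'^2/P$.

*Fixed designs.* At most $2|\mathcal B|$ pairs contain $B_\circ$, so all these events hold together with probability at least $1-C/n$. Then $B_\circ$ survives every rival, so a survivor exists. The output $\widehat B$ survives $B_\circ$, and (7) and (8) hold for the pair $(\widehat B,B_\circ)$.

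Let $V$ be arbitrary, with net point $V'\in\mathcal V_p$. Split $\Psi^\top(V-V')$ along $I-Q_p$ and $Q_p$, and use $\|\Lambda_pF_p\|\le2\sqrt n$ and Lemma 3.1:

$$\|\Lambda_pf_{p,V}\|\le\|\Lambda_pf_{p,V'}\|+2+\sqrt{d'}\,\|\Lambda_pF_pQ_p\|_F.$$

Thus $\sum_p\sup_V\|\Lambda_pf_{p,V}\|^2\le C\iota^4rmP$. Lemma 4.4(a) turns this into the same bound for the approximation error on the retained indices.

Clipping does not increase that error. It also limits the error at each of the $Crm\iota$ other indices of a task to $1$. The failure event contributes at most $CP$ in expectation. Since $rm\le C\iota\rho$, this proves (1).

*Random designs.* Consider the functions

$$e(p,x)=\big(\operatorname{clip}(\phi(x)^\top Bw_p)-\operatorname{clip}(\phi(x)^\top B_\star w_p')\big)^2.$$

They have $r(d+2P)$ real parameters and include all the losses in (2). By Fact D.1, on any $2nP$ points they have a $1/(nP)$-cover in the supremum norm of logarithmic size $Cr(d+P)\iota$.

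Let $e_t$ be the values on the sample, $e_t'$ the values on an independent copy, and $\epsilon_t$ independent uniform signs. Symmetrization gives

$$\mathbb E\sup_e\sum_t(\mathbb Ee_t-2e_t)\le\mathbb E\sup_e\sum_t\Big[\tfrac32\epsilon_t(e_t'-e_t)-\tfrac12(e_t'+e_t)\Big]\le Cr(d+P)\iota.$$

The last step uses the cover and the fact that, given the samples, each bracket $Z$ satisfies $\mathbb E_\epsilon\exp(4Z/9)\le1$. Adding twice (1) proves (2).

*The minimax costs.* Train $\widehat B$ on half the data. Each task then fits its own value function by clipped least squares on the other half. Fact D.5 and (2) give cost $\widetilde O(\rho)$. Using $\phi$ in place of $\widehat B^\top\phi$ gives $\widetilde O(d)$.

A reward-aware learner takes $m=\lceil16\iota\rceil$ and $\mathcal V_p=\{V^{(p)}\}$, and omits the collision test. Then (7) alone controls the relevant value functions, with $\Delta=\widetilde O(rP+rd)$. The remaining steps are unchanged. ∎

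### B.6 Proof of Corollary 4.7

Use one batch of $n$ transitions to train $\widehat B$, or keep $\phi$ if $d<\rho$. In each task set $\widehat Q_H=R$ and $\widehat V_h=\max_a\widehat Q_h$. For $h=H-1,\dots,1$, fit $\widehat V_{h+1}/(H-h)$ by clipped least squares on a fresh batch. Call the fit $\widehat g_h$, and set $\widehat Q_h=R+(H-h)\widehat g_h$.

By (2) and Fact D.5, the residuals $\delta_h=R+\mathbb P\widehat V_{h+1}-\widehat Q_h$ have expected squared $L^2(\nu^{(p)})$ norm $\widetilde O(H^2\min\{d,\rho\}/n)$, averaged over tasks.

By telescoping, the greedy policy $\widehat\pi$ has suboptimality at most

$$\sum_h\big(\mathbb E_{\pi_\star}\delta_h-\mathbb E_{\widehat\pi}\delta_h\big)\le2\sqrt\kappa\sum_h\|\delta_h\|_{L^2(\nu^{(p)})}.$$

Average over tasks and apply Jensen's inequality. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 5.2

Let $(s_t,j_t,\xi_t)_{t\le T}$ be the transitions drawn from (3), where $T\sim\operatorname{Bin}(n,\mu/n)$. The variables $T$, $(s_t,j_t)_t$ and $\omega$ are jointly independent of $b$. Given them, only $T$ bits remain to be observed. This proves the first bound, and also the second when $\mu>D$.

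Now let $1\le\mu\le D$ and $\alpha=\mu/D$. Let $\mathcal F$ consist of $b$, $T$ and $(s_t,j_t)_{t\le T}$, and put $\beta_t=\mathbb E[\xi_t\mid\mathcal F,\xi_{<t}]$. Comparing the bits with fair coins and using the chain rule gives

$$I(b;\mathcal D)\le\mathbb E\sum_{t\le T}\beta_t^2.$$

Label a sample *light* if it comes from the first component of (3), and *heavy* otherwise. Given the labels, $\mathcal F$ and $\xi_{<t}$, the bit $\xi_t$ is fair unless both $t$ and some $i<t$ with $j_i=j_t$ are light. Hence

$$|\beta_t|\le\sum_{i<t:\,j_i=j_t}\Pr(i\text{ and }t\text{ are light}\mid\mathcal F,\xi_{<t}).\tag{9}$$

Consider a labelling with $q_j$ heavy samples at index $j$, and $q$ in total. Integrating out $h$, its posterior weight is proportional to

$$D^{-(T-q)}\,\frac{\prod_j(\alpha)_{q_j}}{(\mu)_q}\ \times\ \Pr(\xi_{<t}\mid\text{labels},\mathcal F),$$

where $(a)_q=a(a+1)\cdots(a+q-1)$.

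Change $i$ and $t$ from light to heavy, and write $j=j_t$. The first factor is multiplied by

$$D^2\,\frac{(\alpha+q_j)(\alpha+q_j+1)}{(\mu+q)(\mu+q+1)}\ge\frac{\mu D}{(\mu+T)^2}.$$

The second factor is multiplied by at least $1/2$, because $\xi_i$ becomes an independent fair coin while the other earlier bits keep their law. The relabelling is injective. Each probability in (9) is therefore at most $2(\mu+T)^2/(\mu D)$.

Let $K_t$ be the number of terms in (9). Given $h$, the indices $j_t$ are i.i.d. with probabilities $\pi_j=(1/D+h_j)/2$. Convexity and the Dirichlet moment formulas give

$$\mathbb E\sum_j\pi_j^2\le\frac{\alpha+1}{\mu+1}\le\frac2\mu,\qquad\mathbb E\sum_j\pi_j^3\le\frac{(\alpha+1)(\alpha+2)}{(\mu+1)(\mu+2)}\le\frac6{\mu^2}.$$

It follows that $\mathbb E[K_t^2\mid T]\le2T/\mu+6T^2/\mu^2\le6(\mu+T)^2/\mu^2$. Thus

$$I(b;\mathcal D)\le\frac{24\,\mathbb E(\mu+T)^7}{\mu^4D^2}\le\frac{C\mu^3}{D^2},$$

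where the last step uses $\mu\ge1$. ∎

### C.2 Proof of Theorem 5.1

Let $\mathcal O$ be everything available to task $p$, and let $b$ be its sign vector. Suppose that

$$I(b;\mathcal O)\le k/8.\tag{10}$$

The coordinates of $b$ are independent, so $\sum_sI(b_s;\mathcal O)\le k/8$. Pinsker's inequality then gives

$$\frac1k\sum_s\mathbb E\big(\mathbb E[b_s\mid\mathcal O]\big)^2\le\frac14.\tag{11}$$

Since $\mathbb PV(s,1)=1/2+b_s/4$, the task's expected squared error is at least $\frac3{64}\cdot\frac\mu n$. So (10) for every task implies $\mathcal C\ge3\mu/64$. We use two ensembles.

*Independent signs.* Take $k=r-1$ and give each task its own $b$. The columns of all the transition matrices lie in the span of $e_1,\dots,e_k$ and $\sum_{s>k}e_s$, which has dimension $r$. By Lemma 5.2, (10) holds with $\mu=c\min\{n,r\}$, even for a reward-aware learner.

*Shared signs.* Take $k=d-1$. Divide the tasks as evenly as possible into $r-2$ groups, and draw one $b$ per group. All columns lie in the span of these sign vectors, $e_d$ and $\sum_{s<d}e_s$, which has dimension at most $r$.

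Each task shares its $b$ with at most $3P/r$ others, and their observations are independent given $b$. The other groups are independent of this group. Mutual information is therefore at most the sum over the group's tasks.

For a reward-aware learner, Lemma 5.2 gives $I(b;\mathcal O)\le\mu(1+3P/r)$. So (10) holds with $\mu=c\min\{n,d,rd/P\}$.

A reward-blind learner sees only its own $\omega$. For $\mu\ge1$, Lemma 5.2 gives

$$I(b;\mathcal O)\le\mu+\frac{CP\mu^3}{rD^2}.$$

Since $D\ge d'/4$, (10) holds with $\mu=c\min\{n,d,(rdd'^2/P)^{1/3}\}$ whenever this value is at least $1$. If it is smaller, the first ensemble already gives a bound of at least that order. Taking the largest of the applicable bounds proves the theorem. ∎

### C.3 Proof of Corollary 5.3

Part (i) combines Theorems 4.6 and 5.1.

For the upper bound in (ii), play uniformly random actions, and keep the transition at one uniformly random stage of each episode. Corollary 4.7 applies with $\kappa=H|\mathcal A|^H$.

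For the lower bound, suppose each task has $n\le cn_\star$ episodes. Use the hard instances with $\mu=n$, a uniform start state in $[k]$, and reward $R(s,a)=V(s)$. Any additional actions copy action $0$. If $n=0$, take $\mu=1$, and (10) holds trivially.

An episode under any policy can be simulated from one sample of (3), so adaptive exploration reveals no more than $n$ such samples. The information bounds in C.2 increase with $\mu$, so (10) holds for at least one of the two ensembles.

By (11) and Cauchy–Schwarz, any guess of $b_s$ at a uniform start state is wrong with probability at least $1/4$. Action $1$ is optimal there exactly when $b_s=1$, and the wrong action loses $1/4$. The expected suboptimality of every task is therefore at least $1/16$. ∎

## Appendix D. Supporting Technical Lemmas

**Fact D.1 (Warren's bound; see [12]).** A family of $K$ real polynomials of degree at most $k$ in $q$ variables has at most $(8ekK)^q$ sign patterns in $\{-,0,+\}^K$.

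**Fact D.2 (Matrix concentration [21]).** Let $0\preceq X_i\preceq I$ be independent $D\times D$ matrices. For every fixed symmetric $A$ and real $t$,

$$\mathbb E\operatorname{tr}\exp\Big(A+t\sum X_i\Big)\le\operatorname{tr}\exp\Big(A+(e^t-1)\sum\mathbb EX_i\Big).$$

The choices $t=-1$, $A=(1-e^{-1})\sum\mathbb EX_i$ and $t=1$, $A=0$ give (i) and (ii) below. Item (iii) is the matrix Khintchine inequality.

(i) With probability at least $1-\delta$, $\ \sum\mathbb EX_i\preceq2\sum X_i+2\log(D/\delta)I$.

(ii) $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+\log D$.

(iii) For fixed symmetric $A_i$ and independent uniform signs, $\mathbb E\|\sum\epsilon_iA_i\|\le\sqrt{2\|\sum A_i^2\|\log(2D)}$.

**Fact D.3 (Convex distance [20; 5, Chapter 7]).** Let $\zeta$ have independent, finitely supported coordinates, and let $\mathcal G$ be a set of outcomes. Let $d_T(\zeta,\mathcal G)^2$ be the minimum of $\sum_i\Pr(\zeta_i'\ne\zeta_i)^2$ over distributions of $\zeta'$ on $\mathcal G$. Then $\Pr(\mathcal G)\Pr(d_T\ge t)\le e^{-t^2/4}$.

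**Fact D.4 (Suprema of empirical processes [15]).** Let $Z=\sup_v\sum_if_{v,i}(\zeta_i)$ be a separable supremum with independent $\zeta_i$. Suppose the summands are centered and bounded by $a$ in absolute value, with total variance at most $1$ for each $v$. Then $Z\le2\,\mathbb EZ+C(\sqrt L+aL)$ with probability at least $1-e^{-L}$.

**Fact D.5 (Least squares [13, Theorem 11.5]).** Take $n$ i.i.d. examples with responses in $[0,1]$ and regression function $g$. For any fixed map $\varphi$ into $\mathbb R^r$, the least squares fit $\widehat g$ over $\{\operatorname{clip}(\varphi^\top w)\}$ satisfies

$$\mathbb E\|\widehat g-g\|^2\le2\inf_w\|\operatorname{clip}(\varphi^\top w)-g\|^2+\frac{Cr\log(3n)}n.$$
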